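# Beyond Total Variation: The Optimal Bias Term for Negative Sampling in Collaborative Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative Metric Learning (CML) is usually trained on sampled negatives. Bao et al. bounded the resulting generalization error by a statistical term plus the total variation $\tau$ between the sampled and the full triplet weights. This term is close to its maximum for every sparse sample, so it cannot tell good samplers from bad ones. We replace it by
$$\frac{\tau}{1+d\big((\tau/\kappa)^{1/d}-1\big)},$$
where $d\ge2$ is the embedding dimension and $\kappa\le\tau$ is the cut norm of the difference of the weights. The bound holds for every Lipschitz loss and all weights, including model-dependent ones, without spectral assumptions. It is optimal up to an absolute constant, simultaneously in $\tau$, $\kappa$ and $d$. For the hinge loss we also prove a converse: the bias vanishes if and only if $\kappa$ does. Finally, on balanced data, uniform sampling has the smallest bias of all schemes with the same budget, up to a constant factor.

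## 1 Introduction

A recommendation system trained on implicit feedback must rank the items a user has chosen above the remaining ones. CML [1] does so by placing users and items in one Euclidean ball and penalizing triplets (user, positive, negative) whose distances are in the wrong order. There are far too many triplets to enumerate, so most implementations keep a few negatives for each positive.

Bao, Xu, Yang, Cao and Huang [2] studied the cost of this shortcut. Their main theorem [2, Thm. 4] adds to the sampling-free generalization bound a bias term proportional to the average total variation (TV) between the sampled and the full weights. If $U$ of a user's $n^-$ negatives are kept for each positive, that user's TV is at least $1-U/n^-$, however they are chosen. The bias term is then almost as large as the largest value of the loss. This leaves a basic question open:

> ***Which property of a sampler determines its bias, and how large can that bias be?***

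TV tests the weights against all sets of triplets, whereas bounded embeddings are far less expressive. We show that the relevant tests are *boxes*: a set of users times a set of positives times a set of negatives. The largest discrepancy on a box is the cut norm $\kappa$. For a linear loss, Grothendieck's inequality bounds the bias by a multiple of $\kappa$. For nonlinear losses, including the hinge loss, no such linear bound holds, and the task is to find the correct one.

Our contributions are as follows.

- **A stronger generalization bound.** We replace the TV term by the quantity in the abstract (Thms. 1 and 2). It is at most $\tau$, and it tends to zero with $\kappa$ uniformly in $\tau$ and $d$.
- **Optimality and a converse.** The new term is attained up to an absolute constant for all $\tau$, $\kappa$ and $d\ge2$. The hinge loss already attains it when $d\ge\max\{4,\log(\tau/\kappa)\}$ (Thm. 3). For the hinge loss, small $\kappa$ is also necessary for small bias (Thm. 4).
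- **The best use of a sampling budget.** With $M$ users, $N$ items and $m$ sampled triplets, the least possible hinge bias on balanced data has order $\min\{1,\sqrt{(M+N)/m}\}$. Uniform sampling achieves it (Thm. 5).

Sec. 2 reviews earlier work and Sec. 3 fixes the setting. Sec. 4 states the main results, Sec. 5 applies them to common samplers, and Sec. 6 concludes. Full proofs are in the appendices.

## 2 Prior Art

### 2.1 Generalization of Embedding Models

**Collaborative models.** Srebro and Shraibman [3] used Grothendieck's inequality to obtain dimension-free Rademacher bounds for matrix factorization with bounded factors. For CML, [2] gives a Rademacher bound under assumptions on the spectrum of the item matrix. A covering-number bound for a variant with several vectors per user appears in [4].

**Triplet models.** Alon et al. [5] determined the sample complexity of learning embeddings from independent triplets, and Arvanitakis et al. [6] settled the version with a margin. There the training and test triplets have the same law, so no sampling bias arises.

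### 2.2 Learning with Sampled Pairs

**Unbiased designs.** Clémençon, Colin and Bellet [7] showed that uniformly subsampled U-statistics can retain the learning rate of complete ones. Recent work treats reweighted survey designs [8] and deterministic sampling graphs [9]. Thus it is already known that unbiased subsampling can be consistent. These results do not concern uncorrected weights that depend arbitrarily on the data or the model.

**Biased designs.** Rawat et al. [10] and Shi et al. [11] identify the objectives that particular samplers implicitly optimize. For arbitrary weights in CML, the TV term of [2] is the best bound we know of.

**Tools.** The cut norm is due to Frieze and Kannan [12], and Alon and Naor [13] exploited its link to Grothendieck's inequality. We combine this link with the mixed-norm inequality of Littlewood and Bohnenblust–Hille [14]. Band-limited smoothing followed by Taylor expansion appears in [15], and a similar trade-off converts moment bounds into Wasserstein bounds in [16]. Our lower bounds borrow from Lindsey's lemma on Hadamard matrices and from the generalized discrepancy method [17].

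## 3 Preliminary

### 3.1 Task Definition

There are $M$ users, indexed by $i$, and $N$ items, indexed by $j,k$. A dataset $\mathcal S$ gives user $i$ a list of $n_i^+\ge1$ positives and a list of $n_i^-\ge1$ negatives. Put $n_i=\min\{n_i^+,n_i^-\}$. We call $\mathcal S$ **complete** if each user's two lists partition the item set.

In statements about the population risk, all list entries are independent. Those of user $i$ are drawn from arbitrary item distributions $\mathcal D_i^+$ and $\mathcal D_i^-$, and repetitions are allowed. This is the independence on which the proofs in [2] rely. All other statements concern a fixed dataset.

### 3.2 The CML Model

A model $f\in\mathcal H_R$ assigns to users and items vectors $\boldsymbol e_{u_i},\boldsymbol e_{v_j}\in\mathbb R^d$ of squared norm at most $R$. With $\mathbf d(i,j)=\|\boldsymbol e_{u_i}-\boldsymbol e_{v_j}\|^2$ and a margin $\lambda>0$, the loss on a triplet is
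$$\ell_f(i,j,k)=\ell\big(\lambda+\mathbf d(i,j)-\mathbf d(i,k)\big).$$
The hinge loss is $\ell(\alpha)=\alpha_+=\max\{\alpha,0\}$. The population risk is
$$\mathcal R(f)=\frac1M\sum_i\mathbb E_{j\sim\mathcal D_i^+,\,k\sim\mathcal D_i^-}\,\ell_f(i,j,k).$$

### 3.3 Learning with Negative Sampling

A **weighting** $P$ is a probability distribution on triplets that gives each user mass $1/M$, with $j$ in that user's positive list and $k$ in the negative list. Its risk is $\mathcal R_P(f)=\sum_{i,j,k}P_{ijk}\ell_f(i,j,k)$. The full weighting $\hat P$ picks a user and one entry of each list uniformly, so $\mathcal R_{\hat P}$ is the sampling-free objective.

A **sampler** $Q$ is a weighting with the same $(i,j)$-marginal as $\hat P$. A **$U$-fold draw** $\tilde P$ from $Q$ takes $U$ negatives from $Q(\cdot\mid i,j)$ for each positive entry, all independently. Each drawn triplet gets weight $1/(MUn_i^+)$. Uniform sampling is the case $Q=\hat P$.

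The bias and the average per-user TV of a weighting are
$$\mathrm{Bias}(P)=\sup_{f\in\mathcal H_R}|\mathcal R_{\hat P}(f)-\mathcal R_P(f)|,\qquad \tau(P)=\tfrac12\|\hat P-P\|_1 .$$
In this notation, the bias term of [2, Thm. 4] is $(\lambda+4R)\,\tau(P)$. The factor $\lambda+4R$ is the largest value of the hinge loss.

## 4 Generalization Bounds for the CML Framework

**Asymptotic Notations.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. In particular, the constants do not depend on $d$.

### 4.1 Basic Assumptions

**Assumption 1.** The dimension satisfies $d\ge2$, and $\ell$ is $\phi$-Lipschitz on $[\lambda-4R,\lambda+4R]$.

**Remark 1.** This assumption is in force throughout. The analysis in [2] also requires $\sqrt N\lesssim d\ll N$ and an item matrix with bounded condition number. We need neither.

### 4.2 The Discrepancy Measure for the CML Framework

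**Definition 1 (Cut Discrepancy).** For a weighting $P$, let
$$\kappa(P)=\max_{I\subseteq[M],\ J,K\subseteq[N]}\big|(\hat P-P)(I\times J\times K)\big|.$$

TV is the same maximum over all sets of triplets, so $\kappa(P)\le\tau(P)$.

**Definition 2 (Bias Modulus).** For $s>0$, $t\ge1$ and $0<\kappa\le\tau\le1$, let
$$\Lambda_s(t)=1+s(t^{1/s}-1),\qquad \Gamma_s(\tau,\kappa)=\frac{\tau}{\Lambda_s(\tau/\kappa)},\qquad \Gamma_s(0,0)=0 .$$

The function $\Lambda_d$ is increasing, and $\Lambda_d(t)-t\Lambda_d'(t)=(d-1)(t^{1/d}-1)\ge0$. Hence $\Gamma_d$ is nondecreasing in both arguments. Since $\Lambda_s(t)\ge1+\log t$,
$$\Gamma_d(\tau,\kappa)\le\frac{\tau}{1+\log(\tau/\kappa)}\le\min\Big\{\tau,\ \frac1{1+\log(1/\kappa)}\Big\}.\tag{1}$$
The first inequality is tight up to a constant when $\log(\tau/\kappa)\lesssim d$. When $\log(\tau/\kappa)\ge d$, we have $\Gamma_d\asymp(\tau/d)(\kappa/\tau)^{1/d}$.

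**Theorem 1 (Upper Bound of the Sampling Bias).** *For every dataset and every weighting $P$,*
$$\mathrm{Bias}(P)\lesssim\phi R\cdot\Gamma_d\big(\tau(P),\kappa(P)\big).$$

**Proof.** We bound the high frequencies of the loss by $\tau$ and the low frequencies by $\kappa$. At frequency $\omega$ we round the embeddings only to accuracy about $d/\omega$, and absorb the rounding error through Grothendieck's inequality. This coarse rounding gives the sharp dependence on $d$. See Appendix B.1.

### 4.3 Generalization Bound of Sampling-Free CML

For $\delta\in(0,1)$, put
$$\mathcal E_\delta=\frac1M\sum_i\frac1{\sqrt{n_i}}+\frac1M\sqrt{\Big(N+\log\frac2\delta\Big)\sum_i\frac1{n_i}} .$$

**Proposition 1.** *With probability at least $1-\delta$, we have $\sup_f|\mathcal R(f)-\mathcal R_{\hat P}(f)|\lesssim\phi R\,\mathcal E_\delta$.*

This is a routine combination of the method of [3] with Hoeffding's averaging argument [18], and we claim no novelty for it. Appendix B.2 gives the proof. For $R=1$, $n_i\equiv n$ and fixed $\delta$, its order is $\phi\sqrt{(1+N/M)/n}$. The corresponding term in [2] is $\phi\max\{\lambda,\sqrt d\}/\sqrt n$.

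### 4.4 Generalization Bound of Sampling-based CML

**Theorem 2 (Generalization Upper Bound of Sampling-based CML).** *Each of the following holds with probability at least $1-\delta$.*

*(a) Simultaneously for all $f\in\mathcal H_R$ and all weightings $P$,*
$$|\mathcal R(f)-\mathcal R_P(f)|\lesssim\phi R\,\big[\mathcal E_\delta+\Gamma_d(\tau(P),\kappa(P))\big].$$

*(b) Let $\tilde P$ be a $U$-fold draw from a sampler $Q$, which may depend on $\mathcal S$. Then for all $f\in\mathcal H_R$,*
$$|\mathcal R(f)-\mathcal R_{\tilde P}(f)|\lesssim\phi R\,\big[\mathcal E_\delta+\Gamma_d(\tau(Q),\kappa(Q))\big].$$

**Proof.** See Appendix B.2.

Part (a) allows the weights to depend on the trained model. By (1), its bias term is at most a constant times that of [2], and it can vanish while $\tau$ stays near $1$. Since Thm. 1 is deterministic, it may also be added to any other sampling-free bound in place of Prop. 1.

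### 4.5 Optimality of the Bias Term

**Theorem 3 (Matching Lower Bound).** *Let $0<\kappa\le\tau\le1$. In each case below there are a complete dataset, a sampler $Q$ with $\tau(Q)\le\tau$ and $\kappa(Q)\le\kappa$, and a model $f\in\mathcal H_R$ with the stated property.*

*(a) For every $d\ge2$ and a suitable nonnegative $\phi$-Lipschitz loss,*
$$\mathcal R_{\hat P}(f)-\mathcal R_Q(f)\gtrsim\phi R\,\Gamma_d(\tau,\kappa).$$

*(b) For every $d\ge4$ and the hinge loss with $0<\lambda\le2R$,*
$$\mathcal R_{\hat P}(f)-\mathcal R_Q(f)\gtrsim R\,\Gamma_{(d-3)/2}(\tau,\kappa).$$
*The right side is $\asymp R\,\Gamma_d(\tau,\kappa)$ whenever $d\ge\log(\tau/\kappa)$.*

**Proof.** See Appendices B.3 and B.4.

**Remark 2.** The same gaps occur in the setting of Thm. 2. Let $\mathcal D_i^\pm$ be uniform on the lists in Thm. 3, keep the conditional law $Q(k\mid i,j)$, and let all sample sizes grow. Then $\mathcal E_\delta\to0$, while the TV, the cut discrepancy and the generalization gap converge almost surely to those of the construction.

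Thm. 3 concerns the worst case. The next result holds for every instance.

**Theorem 4 (Necessity of Small Cut Discrepancy).** *For the hinge loss with $0<\lambda<4R$, every weighting $P$ of a complete dataset satisfies*
$$\mathrm{Bias}(P)\ge\tfrac1{16}\min\{2\lambda,\,4R-\lambda\}\,\kappa(P).$$

**Proof.** See Appendix B.5.

### 4.6 Summary and Discussion

By Thms. 1 and 3, the worst-case bias of a Lipschitz loss has order exactly $\phi R\,\Gamma_d(\tau,\kappa)$. Thm. 1, inequality (1) and Thm. 4 also give a criterion for consistency.

**Corollary 1.** *Fix $0<\lambda<4R$ and use the hinge loss. Along any sequence of complete datasets, weightings and dimensions $d\ge2$, the bias tends to zero if and only if $\kappa$ does.*

We always have $\tau\le12N\kappa$ (Lemma 2). Once $d\ge\max\{4,\log(12N)\}$, every weighting therefore falls in the range where the hinge loss attains $\Gamma_d$. This covers all the experiments of [2], which use $d=256$.

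## 5 Consequences for Sampling Strategies

### 5.1 Common Samplers and Losses

**Uniform and hard negatives.** For uniform sampling, the bias term in Thm. 2(b) is zero, even when $U=1$. Suppose that only the candidate closest to the user under $f$ is kept out of each $U$. For nondecreasing $\ell$, this can only increase the training loss. So $\mathcal R(f)$ also exceeds the hard-mined loss by at most $O(\phi R\,\mathcal E_\delta)$.

**Popularity-based negatives.** Taking $I=[M]$ and $J=[N]$ shows that $\kappa(P)$ is at least the TV between the negative-item marginals of $P$ and $\hat P$. By Thm. 4, any shift of these marginals forces a proportional hinge bias.

**Square loss.** For $\ell(\alpha)=\alpha^2$, which [2] uses in its sampling-free algorithm, Lemma 2 gives the linear bound $\mathrm{Bias}(P)\le160R(\lambda+5R)\,\kappa(P)$. By Thm. 3(b), the hinge loss admits no dimension-free bound by any power of $\kappa$.

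### 5.2 The Optimal Use of a Sampling Budget

**Theorem 5 (Optimality of Uniform Sampling).** *Take any complete dataset in which each user has $n\le N/2$ positives, and use the hinge loss with $R\le\lambda\le2R$. Let $1\le U\le(N-n)/4$, and put $m=MnU$ and $\varepsilon=\min\{1,\sqrt{(M+N)/m}\}$.*

*(a) The uniform $U$-fold draw has $\mathbb E\,\mathrm{Bias}(\tilde P)\lesssim R\varepsilon$, although $\tau(\tilde P)\ge3/4$.*

*(b) Every weighting $P$ supported on at most $m$ triplets has $\mathrm{Bias}(P)\gtrsim R\varepsilon$.*

**Proof.** See Appendix B.6.

## 6 Conclusion

We replaced the TV term in the generalization bound for sampling-based CML by a function of TV, cut discrepancy and dimension that is optimal for Lipschitz losses. For the hinge loss, this gives an exact consistency criterion and the optimal trade-off between budget and bias. The results concern the surrogate risk, and we have not optimized the constants. For the hinge loss alone in the range $d\ll\log(\tau/\kappa)$, our upper and lower bounds involve $\Gamma_d$ and $\Gamma_{(d-3)/2}$, and closing this gap remains open.

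## Appendix A: Preliminary for Generalization Analysis

### A.1 Preliminary Lemmas

**Lemma 1 (Standard Inequalities).**

*(a) (Grothendieck; see [13].) If $a_i,b_j$ lie in a Euclidean unit ball, then the matrix $(\langle a_i,b_j\rangle)$ lies in $2\cdot\mathrm{conv}\{xy^\top: x,y\text{ sign vectors}\}$.*

*(b) (Bernstein [19].) Let $\mathcal B_\omega$ consist of the bounded continuous real functions with Fourier transform supported in $[-\omega,\omega]$. Each $h\in\mathcal B_\omega$ extends to an entire function, $h'\in\mathcal B_\omega$, and $\|h'\|_\infty\le\omega\|h\|_\infty$.*

*(c) (Bounded differences [20].) Let $F$ be a function of independent variables that changes by at most $b_l$ when the $l$-th variable changes. Then $\mathbb Ee^{\theta(F-\mathbb EF)}\le e^{\theta^2\sum b_l^2/8}$ for all $\theta$. In particular, $F\le\mathbb EF+\sqrt{\frac12\log(1/\delta)\sum b_l^2}$ with probability at least $1-\delta$.*

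*(d) (Contraction [20].) Let $g_l$ be 1-Lipschitz with $g_l(0)=0$, let $\sigma_l$ be independent uniform signs, and let $A$ be a bounded set of vectors. Then $\mathbb E\sup_{a\in A}|\sum\sigma_lg_l(a_l)|\le2\,\mathbb E\sup_{a\in A}|\sum\sigma_la_l|$.*

### A.2 Two Tensor Norms

For real three-way arrays, define
$$\|\Delta\|_\vee=\max_{x,y,z\text{ sign vectors}}\sum_{i,j,k}\Delta_{ijk}x_iy_jz_k ,$$
and let $\|\cdot\|_\wedge$ be the dual norm. The unit ball of $\|\cdot\|_\wedge$ is the convex hull of the sign tensors $x\otimes y\otimes z$. It contains every such product whose factors have entries in $[-1,1]$.

Products and functions of arrays are taken entrywise. Sign tensors are closed under products, so
$$\|TT'\|_\wedge\le\|T\|_\wedge\|T'\|_\wedge .\tag{2}$$

For a model $f$, the vectors $u_i=\boldsymbol e_{u_i}/\sqrt R$ and $v_j=\boldsymbol e_{v_j}/\sqrt R$ lie in the unit ball. Put
$$T^f_{ijk}=\|v_j\|^2-\|v_k\|^2-2\langle u_i,v_j\rangle+2\langle u_i,v_k\rangle\in[-4,4].$$
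Define $g(\alpha)=(\ell(\lambda+R\alpha)-\ell(\lambda))/(\phi R)$ on $[-4,4]$, and extend it continuously by constants. Then $g$ is bounded and 1-Lipschitz, $g(0)=0$, and
$$\ell_f=\ell(\lambda)+\phi R\,g(T^f).$$

**Lemma 2.**

*(a) $\|\hat P-P\|_\vee\le8\kappa(P)$.*

*(b) $\sum_i\|\Delta_{i\cdot\cdot}\|_F\le3\|\Delta\|_\vee$, and likewise for the other two indices. Consequently $\tau(P)\le12N\kappa(P)$.*

*(c) If the items are split into $n$ classes and $T_{ijk}$ depends on $j,k$ only through their classes, then $\|T\|_\wedge\le3n\|T\|_\infty$.*

*(d) $\|T^f\|_\wedge\le10$. If $\bar f$ is obtained by moving each $u_i$ and $v_j$ by at most $\epsilon$ within the unit ball, then $\|T^f-T^{\bar f}\|_\wedge\le20\epsilon$.*

**Proof.** (a) Three sign vectors split the triplets into eight boxes.

(b) This is the mixed-norm inequality; we recall its proof. For a matrix $A$ and independent uniform sign vectors $y,z$, let $Y=y^\top Az$. Then $\mathbb EY^2=\|A\|_F^2$ and $\mathbb EY^4\le3\,\mathbb E\|Az\|^4\le9\|A\|_F^4$. Hölder's inequality gives
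$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\|A\|_F/3.$$
Now average $\|\Delta\|_\vee\ge\sum_i|y^\top\Delta_{i\cdot\cdot}z|$ over $y,z$. The last claim follows from $\|A\|_1\le N\|A\|_F$ and (a).

(c) Given $\Delta$, sum its entries over classes to obtain an $M\times n\times n$ array $\Delta'$. Then $\|\Delta'\|_\vee\le\|\Delta\|_\vee$. By (b),
$$|\langle\Delta,T\rangle|\le\|T\|_\infty\|\Delta'\|_1\le n\|T\|_\infty\sum_i\|\Delta'_{i\cdot\cdot}\|_F\le3n\|T\|_\infty\|\Delta\|_\vee .$$

(d) By Lemma 1(a), the four terms of $T^f$ have norms at most $1,1,4,4$. After the move, each squared norm changes by at most $2\epsilon$. The array
$$\langle u_i,v_j\rangle-\langle\bar u_i,\bar v_j\rangle=\langle u_i-\bar u_i,v_j\rangle+\langle\bar u_i,v_j-\bar v_j\rangle$$
has norm at most $4\epsilon$. The total is $2\epsilon+2\epsilon+8\epsilon+8\epsilon$. ∎

For the square loss, $\ell_f-\lambda^2=2\lambda RT^f+R^2(T^f)^2$ has $\wedge$-norm at most $20\lambda R+100R^2$. With (a), this proves the bound in Sec. 5.1.

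## Appendix B: Generalization Bounds and Their Proofs

### B.1 Upper Bound of the Sampling Bias (Theorem 1)

Let $\Delta=\hat P-P$, which we may assume is nonzero. Write $\tau=\tau(P)$, $\kappa=\kappa(P)$ and $t=\tau/\kappa$. Fix $f$ and let $T=T^f$. The entries of $\Delta$ sum to zero, so it suffices to prove
$$|\langle\Delta,g(T)\rangle|\lesssim\tau/\Lambda_d(t).$$

**Step 1 (Smoothing).** Let $\nu$ be the probability density proportional to $(\sin(\alpha/4)/\alpha)^4$. It has a finite first absolute moment, and its Fourier transform is supported in $[-1,1]$. Put
$$g_\omega(\alpha)=\int g(\alpha-\beta/\omega)\,\nu(\beta)\,d\beta .$$
Then $g_\omega\in\mathcal B_\omega$, $\|g_\omega'\|_\infty\le1$ and $\|g-g_\omega\|_\infty\lesssim1/\omega$. By Lemma 2(a), for every constant $c$,
$$|\langle\Delta,g(T)\rangle|\lesssim\frac\tau\omega+\kappa\,\|g_\omega(T)-c\|_\wedge .\tag{3}$$

Lemma 1(b) gives $|g_\omega^{(p)}(0)|\le\omega^{p-1}$ for $p\ge1$. Expanding at $0$ and using (2) and Lemma 2(d), we get
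$$\|g_\omega(T)-g_\omega(0)\|_\wedge\le\sum_{p\ge1}\frac{\omega^{p-1}10^p}{p!}\le\frac{e^{10\omega}}\omega .\tag{4}$$

**Step 2 (The case $t<9^d$).** Take $\omega=(1+\log t)/10$, so that $e^{10\omega}=et$. Then (3) and (4) give the bound $O(\tau/(1+\log t))$. The inequality $e^\alpha-1\le\alpha e^\alpha$ shows that
$$\Lambda_d(t)\le1+t^{1/d}\log t\le1+9\log t,$$
which settles this case.

**Step 3 (One frequency band).** Let $\omega_l=2^ld/20$ for $l\ge0$. For $l\ge1$, put $h_l=g_{\omega_l}-g_{\omega_{l-1}}$. Then $h_l\in\mathcal B_{\omega_l}$ and $\|h_l\|_\infty\lesssim1/\omega_l$.

The unit ball contains a $2^{-l}$-net with $n\le(3\cdot2^l)^d$ points. Round all $u_i$ and $v_j$ to this net, and let $\bar T$ be the resulting array. Since $h_l$ is entire,
$$h_l(T)=\sum_{p\ge0}\frac{h_l^{(p)}(\bar T)\,(T-\bar T)^p}{p!}.$$
Lemmas 1(b) and 2(c) give $\|h_l^{(p)}(\bar T)\|_\wedge\le3n\,\omega_l^p\|h_l\|_\infty$. Lemma 2(d) gives $\|T-\bar T\|_\wedge\le20\cdot2^{-l}=d/\omega_l$. By (2) and $3e<9$,
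$$\|h_l(T)\|_\wedge\le3n\,e^d\|h_l\|_\infty\lesssim\frac{(9\cdot2^l)^d}{\omega_l}.\tag{5}$$

**Step 4 (The case $t\ge9^d$).** Let $L\ge0$ be the largest integer with $(9\cdot2^L)^d\le t$. By (4), $\|g_{\omega_0}(T)-g_{\omega_0}(0)\|_\wedge\le9^d/\omega_0$. The right side of (5) grows in $l$ with ratio $2^{d-1}\ge2$. Summing the geometric series gives
$$\|g_{\omega_L}(T)-g_{\omega_0}(0)\|_\wedge\lesssim\frac{(9\cdot2^L)^d}{\omega_L}\le\frac t{\omega_L}.$$
So (3) with $\omega=\omega_L$ gives the bound $O(\tau/\omega_L)$. By maximality of $L$, we have $\omega_L>d\,t^{1/d}/360\ge\Lambda_d(t)/360$. ∎

### B.2 Generalization Bounds (Proposition 1 and Theorem 2)

**Lemma 3.** *Let $Z_l=(i_l,j_l,k_l)$ be independent random triplets with nonrandom users $i_l$, and let $c_l>0$. Put $V_i=\sum_{l:i_l=i}c_l^2$ and $V=\sum_iV_i$. Then*
$$\mathbb E\sup_f\Big|\sum_lc_l\big(\ell_f(Z_l)-\mathbb E\ell_f(Z_l)\big)\Big|\lesssim\phi R\Big(\sum_i\sqrt{V_i}+\sqrt{NV}\Big).$$

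**Proof.** Subtract $\ell(\lambda)$ and symmetrize. Then apply Lemma 1(d) with $g_l(\alpha)=c_lg(\alpha/c_l)$, followed by Lemma 2(d). The left side is at most
$$4\phi R\,\mathbb E\sup_f\Big|\sum_l\sigma_lc_lT^f_{Z_l}\Big|\le40\phi R\,\mathbb E\max_{y,z}F_{yz},\qquad F_{yz}=\sum_i\Big|\sum_{l:i_l=i}\sigma_lc_ly_{j_l}z_{k_l}\Big|,$$
where the maximum is over $4^N$ pairs of sign vectors.

Condition on the triplets. Then $\mathbb E_\sigma F_{yz}\le\sum_i\sqrt{V_i}$. Flipping $\sigma_l$ changes $F_{yz}$ by at most $2c_l$, so $F_{yz}-\mathbb E_\sigma F_{yz}$ is sub-Gaussian with variance proxy $V$ by Lemma 1(c). The expected maximum of $4^N$ such variables is at most $\sqrt{2VN\log4}$. ∎

**Proof of Proposition 1.** For each user, choose a matching of size $n_i$ between the positions of the two lists, and give each matched triplet weight $1/(Mn_i)$. For fixed matchings these triplets are independent, with $V_i=1/(M^2n_i)$, and the matched risk has mean $\mathcal R(f)$.

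Averaging the matched risk over all matchings gives $\mathcal R_{\hat P}(f)$. By Jensen's inequality and Lemma 3, $\mathbb E\sup_f|\mathcal R-\mathcal R_{\hat P}|\lesssim\phi R\,\mathcal E_\delta$. Changing one entry in a list of length $n_i^\pm$ changes this supremum by at most $8\phi R/(Mn_i^\pm)$. Lemma 1(c) completes the proof. ∎

**Proof of Theorem 2.** Part (a) follows by adding Prop. 1 and Thm. 1.

For (b), condition on $\mathcal S$. The drawn triplets are independent, $\mathbb E\mathcal R_{\tilde P}=\mathcal R_Q$, and $V_i=1/(M^2Un_i^+)$. Changing one draw changes the risk by at most $8\phi R/(MUn_i^+)$. By Lemmas 3 and 1(c), with probability at least $1-\delta/2$,
$$\sup_f|\mathcal R_{\tilde P}(f)-\mathcal R_Q(f)|\lesssim\phi R\,\mathcal E_\delta/\sqrt U .$$
Combine this with (a) for $P=Q$ at level $\delta/2$. ∎

### B.3 Lower Bound for Lipschitz Losses (Theorem 3(a))

**Step 1 (Data, model and loss).** Let $t=\tau/\kappa$, and choose integers $q,r$ as follows.

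- If $t\le2^d$, take $q=2$ and $r=\max\{2,\lceil\log_2t\rceil\}$.
- If $t>2^d$, take $q=\lceil t^{1/d}\rceil\le4(t^{1/d}-1)$ and $r=d$.

In both cases $r\le d$, $n:=q^r\ge\max\{4,t\}$, and $\omega:=\pi qr\lesssim\Lambda_d(t)$.

The users are the points of $\{0,\dots,q-1\}^r$. The items are two copies of this grid. The first copy is positive for every user, and the second is negative. We index users, positives and negatives by $a,b,c$, and $\mathbb E$ denotes a uniform average. Embed each grid point $a$ at $\sqrt R\,a/(q\sqrt r)$, and take
$$\ell(\alpha)=\frac{\phi R}\omega\Big(1+\cos\frac{\omega(\alpha-\lambda)}R\Big).$$
With $H_{ab}=e^{\mathrm i\pi\|a-b\|^2/q}$ and $W_{abc}=\mathrm{Re}(H_{ab}\overline{H_{ac}})$, we have $\ell_f=(\phi R/\omega)(1+W)$.

**Step 2 (Orthogonality).** Up to unimodular row and column factors, $H$ is the Fourier matrix $(e^{-2\pi\mathrm i\langle a,b\rangle/q})$. Thus $H/\sqrt n$ is unitary, and
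$$\mathbb E_a|\mathbb E_bH_{ab}y_b|^2\le1/n\qquad\text{whenever }\|y\|_\infty\le1.\tag{6}$$
By Cauchy–Schwarz, $|\mathbb E\,W_{abc}x_ay_bz_c|\le1/n$ for all $x,y,z\in[-1,1]^n$.

Let $W^\circ=W-\mathbb E_cW$. We have $\mathbb EW^2=\frac12+\frac12\mathbb E_a|\mathbb E_bH_{ab}^2|^2\ge\frac12$, while (6) gives $\mathbb E(\mathbb E_cW)^2\le1/n$. Hence $\mathbb E(W^\circ)^2\ge1/4$.

**Step 3 (Sampler).** Set $Q_{abc}=n^{-3}(1-\tau W^\circ_{abc}/2)$. Since $|W^\circ|\le2$ and $\mathbb E_cW^\circ=0$, this is a sampler with $\tau(Q)\le\tau$. For indicator vectors $x,y,z$,
$$|\mathbb E\,W^\circ_{abc}x_ay_bz_c|=|\mathbb E\,W_{abc}x_ay_b(z_c-\mathbb Ez)|\le1/n .$$
Therefore $\kappa(Q)\le\tau/(2n)\le\kappa$. Finally,
$$\mathcal R_{\hat P}(f)-\mathcal R_Q(f)=\frac{\phi R\tau}{2\omega}\,\mathbb E(W^\circ)^2\ge\frac{\phi R\tau}{8\omega}\gtrsim\phi R\,\Gamma_d(\tau,\kappa).\qquad∎$$

### B.4 Lower Bound for the Hinge Loss (Theorem 3(b))

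Let $t=\tau/\kappa$, and put
$$s=\min\{(d-3)/2,\ \lceil1+\log t\rceil\},\qquad r=2s+2 .$$
Then $s\ge1/2$, and $r$ is an integer in $[3,d-1]$. Moreover,
$$s\,t^{1/s}\lesssim\Lambda_{(d-3)/2}(t).\tag{7}$$
Indeed, $s\le2+\log t\le2\Lambda_{(d-3)/2}(t)$. If $s=(d-3)/2$, then $st^{1/s}\le s+\Lambda_s(t)$. Otherwise $t^{1/s}\le e$.

**Step 1 (An oscillating function that detects the hinge).** Fix once and for all a smooth probability density $w$ supported in $[1,2]$. Define
$$\psi(\alpha)=\int w(\xi)\sin(\xi\alpha)\,d\xi,\qquad\rho(\alpha)=(\alpha+1)_+-(\alpha-1)_+\in[0,2].$$
Then $\psi$ is a Schwartz function with $|\psi|\le1$. Integration by parts gives
$$c_0:=\int\psi\rho=2\int w(\xi)\frac{\sin\xi}{\xi^2}\,d\xi>0 .$$
Put $c_1=\int|\psi|$, and fix $\theta_0\ge1$ with $\int_{|\alpha|>\theta_0}|\psi|\le c_0/4$. These are absolute constants.

Let $\theta\ge\theta_0$, to be chosen in Step 3. Let $a,b$ be uniform on $[-1,1]^r$ and let $\beta$ be uniform on $[-2r,2r]$, all independent. Put
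$$X=\theta(\langle a,b\rangle+\beta),\qquad p=1/(4\theta r).$$
Given $a$, the density of $X$ is at most $p$ everywhere and equals $p$ on $[-\theta r,\theta r]$. So for every $a$,
$$\mathbb E[\psi(X)\rho(X)\mid a]\ge c_0p/2,\qquad\mathbb E[\,|\psi(X)|\mid a]\le c_1p.\tag{8}$$

Give $[-1,1]$ the uniform probability measure. By Plancherel's theorem, the operator on $L^2[-1,1]$ with kernel $e^{\mathrm i\xi\theta ab}$ has norm at most $\sqrt{\pi/(2\xi\theta)}$. Take its $r$-fold tensor power, take imaginary parts, and average over $\beta$ and $\xi\sim w$. For real functions with $|x|,|y|\le1$, this yields
$$|\mathbb E\,\psi(X)\,x(a)\,y(b,\beta)|\le\big(\pi/(2\theta)\big)^{r/2}.\tag{9}$$

**Step 2 (A finite dataset).** Divide each coordinate interval into $L$ equal parts. Let $a_i$ for $i\le M=L^r$, and $(b_j,\beta_j)$ for $j\le N_0=L^{r+1}$, be the midpoints of the cells. Put $X_{ij}=\theta(\langle a_i,b_j\rangle+\beta_j)$. By uniform continuity, (8) and (9) hold for averages over midpoints up to an error that tends to zero as $L\to\infty$, uniformly in $i,x,y$.

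Independently for each $(i,j)$, let $G_{ij}=\mathrm{sign}\,\psi(X_{ij})$ with probability $|\psi(X_{ij})|$, and $G_{ij}=0$ otherwise. Then $\mathbb EG_{ij}=\psi(X_{ij})$ and $\mathbb E|G_{ij}|=|\psi(X_{ij})|$.

Consider the $2M$ row averages of $G_{ij}\rho(X_{ij})$ and $|G_{ij}|$, and the $2^{M+N_0}$ overall averages of $G_{ij}x_iy_j$ with sign vectors $x,y$. By Hoeffding's inequality, the probability that one of them deviates from its mean by more than a fixed $\epsilon$ is at most
$$4Me^{-\epsilon^2N_0/8}+2^{M+N_0+1}e^{-\epsilon^2MN_0/2}.$$
This tends to zero as $L\to\infty$. So for large $L$ there is a matrix $G$ such that, for all $i$ and all $x,y$ with entries in $[-1,1]$,
$$\sum_jG_{ij}\rho(X_{ij})\ge\frac{c_0pN_0}3,\qquad\sum_j|G_{ij}|\le2c_1pN_0,\qquad\Big|\sum_{i,j}G_{ij}x_iy_j\Big|\le\Big(\frac2\theta\Big)^{r/2}MN_0.\tag{10}$$

Add two groups of $N_0$ extra items, and set $G_{ij}=0$ when $j$ is extra. Put $\zeta_k=1$ on the first group, $\zeta_k=-1$ on the second, and $\zeta_k=0$ on the original items. Declare $j$ positive for user $i$ if $G_{ij}\ne0$, and negative otherwise. This dataset is complete. By (10) and $\rho\le2$,
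$$c_0pN_0/6\le n_i^+\le2c_1pN_0,\qquad2N_0\le n_i^-\le3N_0 .$$

**Step 3 (Sampler).** Define $Q$ by
$$(\hat P-Q)_{ijk}=\frac{\tau\,G_{ij}\zeta_k}{Mn_i^+n_i^-}.$$
The right side is at most $\tau\hat P_{ijk}$ in absolute value and sums to zero over $k$. So $Q$ is a sampler with $\tau(Q)\le\tau$.

For a box $I\times J\times K$, put $x_i=\mathbf 1_I(i)\,N_0\sum_{k\in K}\zeta_k/(n_i^+n_i^-)$. Then $|x_i|\le3/(c_0p)$, and the last part of (10) gives
$$|(\hat P-Q)(I\times J\times K)|=\frac\tau{MN_0}\Big|\sum_{i,j}G_{ij}x_i\mathbf 1_J(j)\Big|\le\frac{24r}{c_0}\,\tau\Big(\frac2\theta\Big)^s .$$
Since $r=2s+2$, the quantity $(24r/c_0)^{1/s}$ is bounded over $s\ge1/2$. Hence $\kappa(Q)\le\tau(C_1/\theta)^s$ for an absolute constant $C_1\ge\theta_0$. Choose $\theta=C_1t^{1/s}$. Then $\kappa(Q)\le\kappa$.

**Step 4 (Model).** In the unit ball of $\mathbb R^{r+1}$, embed users, original items and extra items respectively as
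$$u_i=\Big(-\frac{a_i}{10\sqrt r},\ 0.9\Big),\qquad v_j=\Big(\frac{b_j}{10\sqrt r},\ h_j\Big),\qquad v_k=(0,\ h_k),$$
with $h_j,h_k\in[-0.9,0.9]$. On this interval, $h^2-1.8h$ takes every value in $[-0.81,2.43]$. With $\eta=1/(50\theta r)$, we can therefore arrange that
$$h_j^2-1.8h_j=-\frac12-\frac{\|b_j\|^2}{100r}+\frac{\beta_j}{50r},\qquad h_k^2-1.8h_k=\frac\lambda R-\frac12-\eta\zeta_k .$$
Then $\|v_j\|^2-2\langle u_i,v_j\rangle=-\frac12+\eta X_{ij}$. For an original item $j$ and an extra item $k$, it follows that
$$\ell_f(i,j,k)=R\eta\,(X_{ij}+\zeta_k)_+ .$$
By (10),
$$\mathcal R_{\hat P}(f)-\mathcal R_Q(f)=\frac{\tau R\eta}M\sum_i\frac{N_0}{n_i^+n_i^-}\sum_jG_{ij}\rho(X_{ij})\ge\frac{c_0}{18c_1}\,\tau R\eta .$$
Finally $1/\eta\lesssim s\,t^{1/s}$, and (7) gives the claimed bound. If $d\ge\log t$, then $(d-3)/2\ge d/8\ge(\log t)/8$, so $\Lambda_{(d-3)/2}(t)\asymp1+\log t\asymp\Lambda_d(t)$. ∎

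### B.5 Necessity of Small Cut Discrepancy (Theorem 4)

**Step 1.** Let $\mu=\lambda/R$. Fix $I\subseteq[M]$, and put $D_{jk}=\sum_{i\in I}(\hat P-P)_{ijk}$.

Given $s\in[-2,2]^N$, place the users of $I$ at $(\sqrt R,0,\dots,0)$ and all other users at the origin. Place item $j$ on the sphere of radius $\sqrt R$, with first coordinate $-\sqrt R\,s_j/2$. A user outside $I$ has constant loss, and so contributes nothing to the bias. For $i\in I$ we have $\mathbf d(i,j)=2R+Rs_j$. Hence
$$F(s):=\sum_{j,k}D_{jk}(\mu+s_j-s_k)_+\qquad\text{satisfies}\qquad|F(s)|\le\mathrm{Bias}(P)/R .$$

**Step 2.** Let $J,K$ be disjoint. Take $s=\alpha$ on $J$, $s=\beta$ on $K$, and $s=0$ elsewhere. For some functions $F_1,F_2$,
$$F=D(J\times K)(\mu+\alpha-\beta)_++D(K\times J)(\mu+\beta-\alpha)_++F_1(\alpha)+F_2(\beta).$$
Put $\eta=\min\{2\mu,4-\mu\}$. Take the mixed difference of $F$ over the four points
$$\alpha=-\frac\mu2\pm\frac\eta2,\qquad\beta=\frac\mu2\pm\frac\eta2,$$
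all of which lie in $[-2,2]^2$.

The terms $F_1$ and $F_2$ cancel. The second term also cancels, because $\mu+\beta-\alpha\ge2\mu-\eta\ge0$ makes it affine there. The first term contributes $\eta\,D(J\times K)$ up to sign. Thus
$$|D(J\times K)|\le\frac{4\,\mathrm{Bias}(P)}{R\eta}.$$

**Step 3.** Let $J,K$ be arbitrary, and let $Y$ be a uniformly random set of items. Completeness gives $D_{jj}=0$, so
$$D(J\times K)=4\,\mathbb E\,D\big((J\cap Y)\times(K\setminus Y)\big).$$
By Step 2, $\kappa(P)\le16\,\mathrm{Bias}(P)/(R\eta)$. ∎

### B.6 Optimality of Uniform Sampling (Theorem 5)

Each triplet has $\hat P$-mass at most $1/(Mn(N-n))\le1/(4m)$. Any set of at most $m$ triplets therefore has $\hat P$-mass at most $1/4$, which gives $\tau(\tilde P)\ge3/4$. The rest of (a) follows from Lemma 3 with $V_i=1/(Mm)$, together with the trivial bound $\mathrm{Bias}\le8R$.

For (b), by Thm. 4 it suffices to show that $\kappa:=\kappa(P)\gtrsim\varepsilon$. Let $\Omega$ be the support of $P$, and let $\Delta=\hat P-P$.

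**Step 1 (Users).** At least $M/2$ users occur in at most $2m/M$ triplets of $\Omega$. For each such user, these triplets have $P$-mass $1/M$ and $\hat P$-mass at most $1/(2M)$. By Lemma 2(a,b) and Cauchy–Schwarz,
$$24\kappa\ge\sum_i\|\Delta_{i\cdot\cdot}\|_F\ge\frac M2\cdot\frac{1/(2M)}{\sqrt{2m/M}}=\frac14\sqrt{\frac M{2m}} .$$

**Step 2 (Items).** Let $K$ be the set of items that occur as the negative in more than $8m/N$ triplets of $\Omega$. Then $|K|\le N/8$, so $\hat P(k\in K)\le|K|/(N-n)\le1/4$.

If $P(k\in K)>1/2$, then $\kappa\ge1/4$. Otherwise, the triplets of $\Omega$ with $k\notin K$ have $P$-mass at least $1/2$ and $\hat P$-mass at most $1/4$. Cauchy–Schwarz on each slice then gives
$$24\kappa\ge\sum_{k\notin K}\|\Delta_{\cdot\cdot k}\|_F\ge\frac14\sqrt{\frac N{8m}} .$$

Together, the two steps give $\kappa\gtrsim\min\{1,\sqrt{(M+N)/m}\}$. ∎
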